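\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\FF{{\mathbb F}}
\def\GG{{\mathbb G}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\ZZ{{\mathcal Z}}
\def\EE{{\mathcal E}}
\def\deff{\delta_{\mathrm{eff}}}
\def\tcrit{\theta_{\mathrm{crit}}}
\def\hC{\widehat{C}}
\def\bC{\overline{C}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Price equilibria under relative performance criteria]{Price equilibria in mean field games of consumption and investment under relative performance criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

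\begin{document}

\begin{abstract}
We let prices clear markets in a version of the mean field consumption-investment game of Lacker and Soret. A continuum of CRRA agents, with any compactly supported distribution of types, compare their consumption and terminal wealth with the geometric average of the population. Each agent invests in her own firm and cannot insure its idiosyncratic risk. Aggregate output is a geometric Brownian motion and, unlike in the original game, all public risk is traded. For every finite horizon we prove that an equilibrium, possibly involving an insurable public signal (a sunspot), exists if and only if the effective risk tolerance of Lacker and Soret is almost everywhere positive and has an integrable reciprocal. This holds whenever all risk tolerances are at most $2$, and the constant $2$ is sharp. In every equilibrium, the state price density and the distribution of consumption depend on the past only through output and one other scalar. When the effective risk tolerance is bounded away from zero, we construct sunspot-free equilibria for a class of populations that includes all those with two classes of agents, and we prove uniqueness under a smallness condition. Uniqueness fails in general.
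\end{abstract}

\maketitle

\section{Introduction}

This paper adds market clearing to the game of consumption and investment introduced by Lacker and Soret \cite{LS}. In that game, CRRA agents specialize in different stocks and measure their consumption and wealth against the geometric averages of the population. Prices are exogenous, and price equilibrium is set aside in \cite{LS} on grounds of tractability. The economy we study, defined in Section \ref{se:economy}, is roughly the following. Each of a continuum of agents runs her own firm, whose capital is hit by a common shock and an idiosyncratic shock. Agents buy and sell capital, borrow and lend, and trade claims on public information, but they must bear the idiosyncratic risk of the capital they hold. The interest rate, the stock returns, their common volatility and the price of common risk are all determined by market clearing. Initial wealth, risk tolerance $\delta$, competition weight $\theta$, the weight on terminal wealth and idiosyncratic volatility $\nu$ may have any joint distribution with compact support.

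Lacker and Soret observed that, in the single stock case, a competitive agent acts like a Merton investor whose risk tolerance is
\[
\deff=\delta-\frac{\theta}{\tcrit}(\delta-1),
\]
where $\tcrit$ is a population constant. This \emph{effective risk tolerance} can be negative, which does no harm when prices are given. Our main result, Theorem \ref{th:main}, shows that it decides whether markets can clear. For every finite horizon, a price equilibrium exists if and only if $\deff$ is almost everywhere positive and $1/\deff$ has a finite population mean. No smallness of the competition weights, the idiosyncratic risk or the heterogeneity is needed. The theorem also describes all equilibria. However many types there are, the state price density and the distribution of consumption are functions of two numbers: current output and the time integral of the squared premium on idiosyncratic risk.

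Two differences from \cite{LS} should be kept in mind. First, our agents can trade the common risk separately from their own stocks, and all firms have the same growth rate and exposure to that risk. Second, Theorem \ref{th:main} allows public information to be larger than the filtration of the common noise, as in the weak solutions of \cite{CDL}, with claims on the extra signal traded as well. Such signals are called sunspots \cite{CS}. Allowing them strengthens the nonexistence statement and weakens the existence statement. In Section \ref{se:strong}, assuming that $\deff$ is bounded away from zero, we remove them in two situations. One covers all economies with two classes of agents, for any horizon. The other is a smallness condition, under which the equilibrium is also unique. We do not know whether a sunspot-free equilibrium exists in all remaining cases.

The game in \cite{LS} builds on \cite{LZ}. Later work has treated uniqueness among bounded strategies \cite{Fu}, recursive utility \cite{FH} and consumption inertia \cite{CJ}, with exogenous prices. Price equilibria under relative performance concerns have been studied for entropic or exponential preferences \cite{BLR,Fujii}, which have no wealth effects; see also \cite{Sekine} for mean field asset pricing with exponential utility. In the literature on keeping up with the Joneses, Gal\'i \cite{Gali} showed for identical agents that the externality acts on prices like a change of risk aversion. Chan and Kogan \cite{CK} allow a continuum of risk aversions in a complete market, with a benchmark built from past aggregate consumption. Our benchmark depends on how consumption is distributed, so market clearing does not determine it.

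Our results also belong to the theory of incomplete markets in continuous time. Complete markets are well understood \cite{KLS}. For incomplete Brownian markets, existence theorems mostly require exponential utilities \cite{XZ}, a logarithmic constrained investor \cite{BC}, or two agents with the same power utility \cite{GLL}. Our market structure is standard in macroeconomics, with uninsurable capital risk as in Angeletos \cite{Ang} and traded aggregate risk as in Di Tella \cite{DT}. Even for $\theta\equiv0$, we know of no earlier existence theorem for it with Brownian aggregate shocks and arbitrarily heterogeneous power utilities. Several ideas in the proofs are borrowed. Stochastic welfare weights appear in \cite{BC,CCL}, and the cross-sectional variance of consumption enters the pricing kernel in \cite{CD}. We discretize the common noise as in \cite{CDL}. The main new steps are the reduction of all the welfare weights to one Lipschitz process and matching upper and lower estimates for the weights of agents whose $\deff$ is close to zero.

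Section \ref{se:economy} presents the economy and proves the existence criterion. Section \ref{se:strong} concerns sunspots and uniqueness, and Section \ref{se:discussion} interprets the results.

\section{The mean field economy}\label{se:economy}

Fix $T>0$, $g\in\R$ and $\sigma>0$. The \emph{type} of an agent is a vector
\[
z=(x,\delta,\theta,\epsilon,\nu)\in(0,\infty)^2\times[0,1]\times(0,\infty)^2 .
\]
Its entries are her initial capital, risk tolerance, competition weight, weight on terminal wealth and idiosyncratic volatility. Types are distributed according to a probability measure $m$ whose support $\ZZ$ is a compact subset of this space. We write $\av{f}=\int f\,dm$, assume $\av{x}=1$, and usually suppress dependence on $z$. Terminal wealth is treated as consumption at time $T$. Accordingly, $\tau$ denotes Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and integrals $\int_t^T\cdot\,d\tau$ include this mass. We set $\epsilon_t=1$ for $t<T$ and $\epsilon_T=\epsilon$.

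Public information is a filtration $\GG=(\G_t)_{t\le T}$ satisfying the usual conditions, and the common noise $B$ is a $\GG$-Brownian motion. The idiosyncratic Brownian motion $W$ of an agent is defined on a separate Wiener space. On the product space, $\FF=(\F_t)_{t\le T}$ is the usual augmentation of the filtration generated by $\GG$ and $W$. We write $\E^W$ for integration over $W$ alone, so that $\av{\E^W[\,\cdot\,]}$ is the population average, and $\EE$ for the stochastic exponential.

Between trades, the capital in an agent's firm follows $dk_t/k_t=g\,dt+\nu\,dW_t+\sigma\,dB_t$. A unit of capital produces the consumption good at rate one and turns into one unit of the terminal good at time $T$. Aggregate capital, which is also aggregate output, is thus
\[
K_t=\exp\big((g-\sigma^2/2)t+\sigma B_t\big).
\]
If $P_t$ is the market value of aggregate capital, then the return on the agent's stock is $dS_t/S_t=dP_t/P_t+(K_t/P_t)dt+\nu\,dW_t$.

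To motivate the definitions, suppose that $\GG$ is generated by $B$ and that, on $[0,T)$,
\[
\frac{dS_t}{S_t}=\mu_t\,dt+\nu\,dW_t+\sigma^S_t\,dB_t .
\]
This is the stock of \cite{LS} with endogenous coefficients. The agent also trades a bond with interest rate $r_t$ and a futures contract with gains $\lambda_tdt+dB_t$. If $\pi$, $\varphi$ and $c$ are her stock position, futures position and consumption rate per unit of wealth, then
\[
\frac{dX_t}{X_t}=(r_t-c_t)dt+\pi_t\Big(\frac{dS_t}{S_t}-r_tdt\Big)+\varphi_t(\lambda_tdt+dB_t).
\]
Let $d\xi_t/\xi_t=-r_tdt-\lambda_tdB_t$ define the state price density for public claims, and let $\alpha=\mu-r-\sigma^S\lambda$ be the premium on idiosyncratic risk. Then
\[
\frac{d(\xi_tX_t)}{\xi_tX_t}=(\pi_t\alpha_t-c_t)dt+\nu\pi_t\,dW_t+(\pi_t\sigma^S_t+\varphi_t-\lambda_t)dB_t .
\]
By her choice of $\varphi$, the agent can make the last term any local martingale orthogonal to $W$. This description makes sense for every $\GG$, and we adopt it.

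A \emph{price system} is a triple $(\xi,P,\alpha)$ of $\GG$-progressive processes with $\xi,P>0$, $P_T=K_T$ and $\int_0^T\alpha_t^2dt<\infty$, such that
\begin{equation}\label{eq:price}
\xi_tP_t+\int_0^t\xi_s(K_s-\alpha_sP_s)\,ds\quad\text{is a $\GG$-local martingale.}
\end{equation}
We normalize $\E[\xi_0P_0]=1$. The process $\xi$ may jump at $T$, since the terminal good has its own price. A \emph{strategy} is a triple $(\pi,c,M)$. Here $\pi$ and $c>0$ are $\FF$-progressive with $\int_0^T(\pi_t^2+c_t)dt<\infty$ a.s., and $M$ is a strictly positive $\FF$-local martingale with $\E M_0=1$ and $[M,W]=0$. The agent's wealth is given by
\begin{equation}\label{eq:wealth}
\xi_tX_t=xM_t\exp\Big(\int_0^t\big(\pi_s\alpha_s-c_s-\tfrac12\nu^2\pi_s^2\big)ds+\int_0^t\nu\pi_s\,dW_s\Big).
\end{equation}
If $\G_0$ is nontrivial, then $M_0$ records the payoff of claims traded before the initial signal is seen. Consumption is $C_t=c_tX_t$ for $t<T$, and $C_T=X_T$. Given a positive $\GG$-progressive benchmark $\bC$, the agent maximizes the criterion of \cite{LS},
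\[
J=\E\int_0^T\epsilon_t\,U\big(C_t\bC_t^{-\theta};\delta\big)\,\tau(dt),
\]
where $U(y;\delta)=y^{1-1/\delta}/(1-1/\delta)$ for $\delta\ne1$ and $U(y;1)=\log y$. We set $J=-\infty$ if the negative part of the integrand is not integrable.

\begin{definition}\label{def:eq}
A \emph{price equilibrium} consists of a public filtration $\GG$ on some probability space, a price system, a benchmark $\bC$, and a strategy for each type, jointly measurable in the type, such that:
\begin{enumerate}[(i)]
\item for $m$-a.e.\ type, the strategy maximizes $J$, and the maximum is finite;
\item $\av{\E^W|\log C_t|}<\infty$ and $\log\bC_t=\av{\E^W\log C_t}$, for $\tau\otimes\PP$-a.e.\ time and state;
\item $\av{\E^WC_t}=K_t$ holds $\tau\otimes\PP$-a.e., and $\av{\E^W[\pi_tX_t]}=\av{\E^WX_t}=P_t$ holds $dt\otimes\PP$-a.e.
\end{enumerate}
It is \emph{sunspot-free} if $\GG$ is the augmented filtration of $B$.
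\end{definition}

Condition (iii) says that output is consumed, that capital is held, and that financial claims net out at all times. Identities between equilibrium quantities are understood up to null sets.

Let $b=\theta(1-\delta)$, so that $\av{b}<1$. For $f\in L^1(m)$ define
\[
f^\sharp=f+\frac{b\av{f}}{1-\av{b}} .
\]
This is the unique solution $u\in L^1(m)$ of $u=f+b\av{u}$. In particular $f\mapsto f^\sharp$ is a bijection of $L^1(m)$. With $\tcrit=(1-\av{b})/\av{\delta}$ as in \cite{LS}, we have
\[
\deff=\delta^\sharp,\qquad \av{\deff}=1/\tcrit>0 .
\]
Define also
\[
h=\frac{\delta}{\nu^2},\qquad \kappa=\frac{\delta h+h^\sharp}{2},\qquad \omega_t=\exp\big((\delta\log\epsilon_t)^\sharp\big),
\]
and let $h_-$ and $h_+$ be the minimum and maximum of $h$ on $\ZZ$. We can now state the existence criterion.

\begin{theorem}\label{th:main}
A price equilibrium in the sense of Definition \ref{def:eq} exists if and only if
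\begin{equation}\label{eq:criterion}
\deff>0\quad m\text{-a.e.}\qquad\text{and}\qquad \av{1/\deff}<\infty .
\end{equation}
In every price equilibrium, $1/h_+\le\alpha_t\le1/h_-$. Moreover, with $A_t=\int_0^t\alpha_s^2ds$, there is a positive function $\Lambda$ of the type such that
\begin{equation}\label{eq:form}
\pi_t=\frac{\delta\alpha_t}{\nu^2},\qquad
C_t=\Lambda\omega_t\,\xi_t^{-\deff}e^{\kappa A_t}\,\EE\Big(\frac{\delta}{\nu}\int_0^\cdot\alpha_s\,dW_s\Big)_t,
\end{equation}
and $\xi_t$ is the unique positive root of $\av{\Lambda\omega_t\xi_t^{-\deff}e^{\kappa A_t}}=K_t$.
\end{theorem}

\begin{corollary}\label{co:two}
If $\delta\le2$ on $\ZZ$, then a price equilibrium exists. On the other hand, suppose that all agents have the same risk tolerance $\delta>2$, that a fraction $f$ of them have $\theta=1$, and that the rest have $\theta=0$. Then there is no price equilibrium exactly when $0<f\le(\delta-2)/(\delta-1)$.
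\end{corollary}

\begin{proof}[Proof of Theorem \ref{th:main}]
We abbreviate $\eta=\deff$. The letter $L$ denotes a finite positive constant which may change from line to line and depends only on $(m,T,g,\sigma)$.

\medskip
\noindent\textbf{The agent's problem.}
Fix a price system, a benchmark and a type, and put
\[
Z=\EE\Big(-\frac1\nu\int_0^\cdot\alpha\,dW\Big),\qquad H=\EE\Big(\frac\delta\nu\int_0^\cdot\alpha\,dW\Big).
\]
For any strategy, \eqref{eq:wealth} shows that
\[
N:=Z\xi Xe^{\int_0^\cdot c\,ds}=xM\,\EE\Big(\int_0^\cdot(\nu\pi-\alpha/\nu)\,dW\Big)
\]
is a local martingale. So is $Z\xi X+\int_0^\cdot Z\xi C\,ds=N_0+\int_0^\cdot e^{-\int_0^sc}\,dN_s$. The latter process is nonnegative, hence a supermartingale, and therefore
\begin{equation}\label{eq:budget}
\E\int_0^TZ\xi C\,d\tau\le x .
\end{equation}
If equality holds, it is a martingale, and
\begin{equation}\label{eq:pv}
Z_t\xi_tX_t=\E\Big[\int_t^TZ\xi C\,d\tau\,\Big|\,\F_t\Big].
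\end{equation}

Conversely, every positive progressive $C$ with equality in \eqref{eq:budget} comes from a strategy. To see this, define $X$ by \eqref{eq:pv} and put $c=C/X$. The right side of \eqref{eq:pv} dominates the strictly positive martingale $\E[Z_T\xi_TC_T|\F_t]$, so its paths are bounded away from zero and $\int_0^Tc\,dt<\infty$. Then $N=Z\xi Xe^{\int c}$ is a positive local martingale. Decompose its stochastic logarithm as $\int\psi\,dW+N^\perp$ with $[N^\perp,W]=0$. The required strategy has $\pi=(\psi+\alpha/\nu)/\nu$ and $M=N_0\EE(N^\perp)/x$.

We claim that a strategy with finite $J$ is optimal if and only if \eqref{eq:budget} is an equality and, for some constant $y>0$,
\begin{equation}\label{eq:foc}
\epsilon_t\big(C_t\bC_t^{-\theta}\big)^{1-1/\delta}=yZ_t\xi_tC_t,\qquad\text{that is,}\qquad C_t=(\epsilon_t/y)^\delta(Z_t\xi_t)^{-\delta}\,\bC_t^{\,b}.
\end{equation}
Sufficiency follows from the concavity of $U$ and \eqref{eq:budget}. If the strategy is optimal, then \eqref{eq:budget} is an equality, since otherwise $C$ could be multiplied by a constant larger than one. Let $\phi$ be bounded and progressive with $\E\int Z\xi C\phi\,d\tau=0$. Then $C(1+s\phi)$ comes from a strategy for small $|s|$. Since $J$ is finite, we may differentiate it at $s=0$ to get $\E\int\epsilon_t(C_t\bC_t^{-\theta})^{1-1/\delta}\phi_t\,\tau(dt)=0$. As this holds for all such $\phi$, \eqref{eq:foc} follows.

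\medskip
\noindent\textbf{Reduction to the public variables.}
Given $(\Lambda,\xi,\alpha)$, we always write
\begin{equation}\label{eq:CF}
A_t=\int_0^t\alpha_s^2ds,\qquad \hC_t=\Lambda\omega_t\xi_t^{-\eta}e^{\kappa A_t},\qquad F_t=\int_t^T\xi_s\hC_se^{-h(A_s-A_t)}\tau(ds).
\end{equation}
Call $(\Lambda,\xi,\alpha)$ a \emph{solution} on $\GG$ if $\log\Lambda\in L^1(m)$, the processes $\xi>0$ and $\alpha\in[1/h_+,1/h_-]$ are $\GG$-progressive, and
\begin{align}
\av{\hC_t}&=K_t &&\tau\otimes\PP\text{-a.e.},\label{R1}\\
\E F_0&=x &&m\text{-a.e.},\label{R2}\\
\alpha_t\,\E[\av{hF_t}\,|\,\G_t]&=\E[\av{F_t}\,|\,\G_t] &&dt\otimes\PP\text{-a.e.}\label{R3}
\end{align}
For a solution we have $A_T\le T/h_-^2$, so \eqref{R1} and \eqref{R2} give
\begin{equation}\label{eq:total}
1\le\E\int_0^T\xi K\,d\tau\le L .
\end{equation}
For a set $S$ of types with $m(S)>0$, let $\av{\cdot}_S$ denote the average over $S$. Restricting \eqref{R1} to $S$ and applying Jensen's inequality, we get
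\begin{equation}\label{eq:jensen}
\av{\eta}_S\log\xi_t\ge\log m(S)+\av{\log\Lambda}_S-\log K_t-L,
\end{equation}
with $L$ independent of $S$.

We first show that every price equilibrium gives a solution. By \eqref{eq:foc},
\[
\E^W\log C_t=\delta\log\epsilon_t-\delta\log y-\delta\log\xi_t+\tfrac12hA_t+b\log\bC_t .
\]
Condition (ii) therefore implies that $\log y\in L^1(m)$ and
\[
\E^W\log C_t=\big(\delta\log\epsilon_t-\delta\log y-\delta\log\xi_t+\tfrac12hA_t\big)^\sharp .
\]
Also $\log C_t-\E^W\log C_t=\log H_t+\frac12\delta hA_t$. Thus $C=\hC H$ with $\log\Lambda=(-\delta\log y)^\sharp$. Next,
\[
ZH=e^{-hA}\,\EE\Big(\frac{\delta-1}{\nu}\int_0^\cdot\alpha\,dW\Big).
\]
Given $\G_T$, the integrand $\alpha$ is a fixed square integrable function, so this stochastic exponential and $H$ are true martingales in the variable $W$. The budget equality thus becomes \eqref{R2}, and \eqref{eq:pv} becomes
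\begin{equation}\label{eq:X}
\xi_tX_t=H_tV_t,\qquad V_t:=\E[F_t\,|\,\G_t].
\end{equation}
The process $e^{-hA}V+\int_0^\cdot e^{-hA}\xi\hC\,ds$ is a $\GG$-martingale. Hence $V$ is a semimartingale with $[V,W]=0$. Computing $[\xi X,W]$ from \eqref{eq:wealth} and from \eqref{eq:X}, we find $\pi=h\alpha$. Since $\E^WH_t=1$, condition (iii) now reads as \eqref{R1} together with
\begin{equation}\label{eq:P}
\alpha_t\av{hV_t}=\av{V_t}=\xi_tP_t .
\end{equation}
This is \eqref{R3}, and it forces $\alpha\in[1/h_+,1/h_-]$. We have also proved \eqref{eq:form}.

Conversely, take a solution. Define $C=\hC H$, define $\bC$ by (ii), and define $y$ by $\log\Lambda=(-\delta\log y)^\sharp$. Put $\xi_tP_t=\E[\av{F_t}|\G_t]$, using a c\`adl\`ag version. Then $P_T=K_T$ and $\E[\xi_0P_0]=\av{x}=1$. Differentiating $F$ gives
\begin{equation}\label{eq:dF}
F_t=\int_t^T\xi\hC\,d\tau-\int_t^Th\alpha_s^2F_s\,ds .
\end{equation}
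Average over types, condition on $\G_t$, and use \eqref{R1} and \eqref{R3} to obtain
\[
\xi_tP_t=\E\Big[\int_t^T\xi K\,d\tau-\int_t^T\alpha_s\xi_sP_s\,ds\,\Big|\,\G_t\Big].
\]
This proves \eqref{eq:price}. The computations above, read backwards, show that $C$ satisfies \eqref{eq:foc} and the budget equality. They also show that it is financed by a strategy with $\pi=h\alpha$ and wealth \eqref{eq:X}, where we choose $V$ jointly measurable in the type, and that (iii) holds. It remains to check that $J$ is finite. For $\delta\neq1$ this follows from \eqref{eq:foc} and the budget equality. For $\delta=1$ it suffices that $\log\xi\in L^1(\tau\otimes\PP)$, which follows from \eqref{eq:total} and from \eqref{eq:jensen} with $S=\ZZ$. Every solution on $\GG$ therefore gives a price equilibrium with public filtration $\GG$.

\medskip
\noindent\textbf{Necessity of \eqref{eq:criterion}.}
Take a solution. Since $\av{\eta}>0$, we have $m(\eta>0)>0$. Considering separately $\xi_T\ge1$ and $\xi_T\le1$ in \eqref{R1}, we find
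\[
K_T\ge L^{-1}\min\big(\av{\Lambda1_{\{\eta\le0\}}},\av{\Lambda1_{\{\eta>0\}}}\big)\quad\text{a.s.}
\]
As $K_T$ is lognormal, this forces $m(\eta\le0)=0$. In particular, the left side of \eqref{R1} is strictly decreasing in $\xi_t$, which gives the last assertion of the theorem.

For $j\ge0$ let $S_j=\{2^{-j-1}<\eta\le2^{-j}\}$ and $m_j=m(S_j)$. Suppose $m_j>0$, and put $\bar\eta=\av{\eta}_{S_j}\le2^{-j}$. By \eqref{eq:jensen},
\[
\xi_TK_T\ge K_T^{1-1/\bar\eta}\exp\Big(\frac{\log m_j+\av{\log\Lambda}_{S_j}-L}{\bar\eta}\Big).
\]
The formula for lognormal moments gives $\bar\eta\log\E K_T^{1-1/\bar\eta}\ge\sigma^2T/(2\bar\eta)-L$. Taking expectations and using \eqref{eq:total}, we get
\[
\sigma^2T\,2^{j-1}m_j\le Lm_j+m_j\log(1/m_j)+\int_{S_j}|\log\Lambda|\,dm .
\]
Since $u\log(1/u)\le ju+e^{-j}$ for $u>0$, it follows that
\[
(\sigma^2T\,2^{j-1}-L-j)\,m_j\le e^{-j}+\int_{S_j}|\log\Lambda|\,dm .
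\]
The right side is summable in $j$. Hence $\sum_j2^jm_j<\infty$, which means $\av{1/\eta}<\infty$.

\medskip
\noindent\textbf{A fixed point with finite information.}
From now on assume \eqref{eq:criterion}. Round each increment of $B$ along the grid $\{iT/n\}$ to a multiple of $n^{-2}$ and truncate it at $\pm n$. Let $B^n_t$ be the sum of the modified increments completed by time $t$. Then $\sup_t|B^n_t-B_t|\to0$ in probability, and $B^n$ generates a right-continuous filtration $\GG^n$ of finite $\sigma$-fields. Let $\eta_n=\max(\eta,1/n)$. We solve \eqref{R1}--\eqref{R3} with $\eta_n$ in place of $\eta$ and $\G^n_t$ in place of $\G_t$. The process $K$ is not discretized, and only $\alpha$ is required to be $\GG^n$-adapted.

Consider the pairs $(\Lambda,A)$ in which $\Lambda\in C(\ZZ)$ is nonnegative with $\av{\Lambda}=1$, and $A$ is $\GG^n$-adapted, starts at zero, and has difference quotients in $[h_+^{-2},h_-^{-2}]$. They form a closed convex subset of the product of $C(\ZZ)$ and finitely many copies of $C([0,T])$. Given such a pair, \eqref{R1} has a unique root $\xi_t$. It depends continuously on $(\Lambda,A)$ and satisfies
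\begin{equation}\label{eq:crude}
|\log\xi_t|\le\frac{L+|\log K_t|}{\min_\ZZ\eta_n}.
\end{equation}
Define $F$ by \eqref{eq:CF}, and put
\[
G=\E\int_0^T\omega\,\xi^{1-\eta_n}e^{(\kappa-h)A}d\tau,\qquad
\widetilde\Lambda=\frac{x/G}{\av{x/G}},\qquad
\widetilde A_t=\int_0^t\Big(\frac{\E[\av{F_s}|\G^n_s]}{\E[\av{hF_s}|\G^n_s]}\Big)^2ds .
\]
By \eqref{eq:crude}, the functions $G$ on $\ZZ$ are equicontinuous and bounded away from $0$ and $\infty$, uniformly in $(\Lambda,A)$. So $(\Lambda,A)\mapsto(\widetilde\Lambda,\widetilde A)$ maps our set into a compact subset of itself. It is continuous by dominated convergence, and Schauder's theorem gives a fixed point. There \eqref{R1} and \eqref{R3} hold, and $\E F_0=px$ for a constant $p>0$. Replacing $(\Lambda,\xi)$ by $(p^{-\eta_n}\Lambda,\xi/p)$ leaves $\hC$ unchanged and gives \eqref{R2}. Call the result $(\Lambda^n,\xi^n,\alpha^n)$. It satisfies \eqref{eq:total} and \eqref{eq:jensen}, with $\eta_n$ in place of $\eta$ and with $L$ independent of $n$.

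\medskip
\noindent\textbf{Uniform estimates.}
Let $I_n(u)=\E\int_0^T(\xi^n)^{1-u}d\tau$, which is finite by \eqref{eq:crude}. By \eqref{R2},
\begin{equation}\label{eq:LI}
1/L\le\Lambda^nI_n(\eta_n)\le L .
\end{equation}
For $0<u\le1$, H\"older's inequality and \eqref{eq:total} give
\begin{equation}\label{eq:holder}
I_n(u)\le\Big(\E\int\xi^nK\,d\tau\Big)^{1-u}\Big(\E\int K^{1-1/u}d\tau\Big)^{u}\le e^{L/u}.
\end{equation}
We claim that there is $\bar\eta>0$ such that, for all large $n$,
\begin{equation}\label{eq:lower}
\xi^n_t\ge K_t^{-1/\bar\eta}/L .
\end{equation}
Suppose first that $m(\eta\le1)>0$. Choose $\eta_0>0$ such that $S=\{\eta_0\le\eta\le1\}$ has positive measure. By \eqref{eq:LI} and \eqref{eq:holder}, $\log\Lambda^n\ge-L$ on $S$. For $n\ge1/\eta_0$, \eqref{eq:jensen} then gives \eqref{eq:lower} with $\bar\eta=\av{\eta}_S$.

Suppose instead that $\eta>1$ a.e., and put $\bar\eta=\av{\eta}$ and $u=\max_\ZZ\eta$. H\"older's inequality gives $I_n(\eta)\le L\,I_n(u)^{(\eta-1)/(u-1)}$. By \eqref{eq:LI} and \eqref{eq:jensen} with $S=\ZZ$,
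\[
(\xi^n_t)^{1-u}\le L\,K_t^{(u-1)/\bar\eta}\,I_n(u)^{1-1/\bar\eta}.
\]
Integrating yields $I_n(u)\le L\,I_n(u)^{1-1/\bar\eta}$, so $I_n(u)\le L$. Inserting this in the last display proves \eqref{eq:lower}.

By \eqref{eq:holder} and \eqref{eq:lower}, the functions $I_n$ are uniformly bounded on compact subsets of $(0,\infty)$. By \eqref{eq:total}, \eqref{eq:lower} and Markov's inequality, $\PP(1/L\le\xi^n_T\le L)\ge1/2$ for a suitable $L$, so $I_n(\eta_n)\ge1/L$. Together with \eqref{eq:LI}, these facts give
\begin{equation}\label{eq:weights}
e^{-L/\eta}\le\Lambda^n\le L\qquad\text{on }\{\eta>0\}.
\end{equation}

\medskip
\noindent\textbf{Compactness.}
The functions
\[
(u,v)\mapsto\E\int_0^T(\xi^n_t)^{1-u}e^{vA^n_t}dt,\qquad (u,v)\mapsto\E\big[(\xi^n_T)^{1-u}e^{vA^n_T}\big]
\]
are convex and locally bounded on $(0,\infty)\times\R$, uniformly in $n$. Along a subsequence, they converge pointwise. By \eqref{R2}, $\Lambda^n$ then converges pointwise on $\{\eta>0\}$ to a function $\Lambda$ satisfying \eqref{eq:weights}. Since $\av{1/\eta}<\infty$, we have $\log\Lambda\in L^1(m)$.

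Let $\Xi_t(k,a)$ be the positive root of $\av{\Lambda\omega_t\Xi^{-\eta}e^{\kappa a}}=k$, and define $\Xi^n_t$ likewise from $(\Lambda^n,\eta_n)$. These functions depend on $t$ only through whether $t=T$. Dominated convergence and strict monotonicity show that $\Xi^n_t\to\Xi_t$ locally uniformly on $(0,\infty)\times\R$.

We use the following theorem of Meyer and Zheng \cite[Theorem 4]{MZ}. Let $Q^n$ be c\`adl\`ag processes adapted to filtrations $\GG^n$. Suppose that $\sup_t\E|Q^n_t|$ and the sums $\sum_i\E|\E[Q^n_{t_{i+1}}-Q^n_{t_i}|\G^n_{t_i}]|$ are bounded uniformly in $n$ and in the partition. Then a subsequence converges in law for the topology of convergence in Lebesgue measure.

By \eqref{eq:dF}, the suprema and total variations of $\av{F^n}$ and $\av{hF^n}$ are at most $L\Gamma^n$, where $\Gamma^n=\int_0^T\xi^nK\,d\tau$. By \eqref{eq:total}, the theorem applies to $\E[\av{F^n_t}|\G^n_t]$ and $\E[\av{hF^n_t}|\G^n_t]$. By \eqref{eq:lower}, the second process is at least $\E[K_T^{1-1/\bar\eta}|\G^n_t]/L$. Its reciprocal therefore has mean at most $L$, and by Fatou's lemma its limit is positive a.e. The ratio of the two processes is $\alpha^n$, which is bounded. Hence, along a further subsequence, $(B,\alpha^n)$ converges in law in $C([0,T])\times L^2([0,T])$ to some $(B,\alpha)$.

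\medskip
\noindent\textbf{Completing the proof.}
Let $A=\int_0^\cdot\alpha^2ds$, and let $\GG$ be the usual augmentation of the filtration generated by $(B,A)$. Then $\alpha$ has a progressive version with values in $[1/h_+,1/h_-]$. The increments of $B$ after time $t$ are independent of the path of $(B,A^n)$ up to $t$, and this passes to the limit. So $B$ is a $\GG$-Brownian motion. Put $\xi_t=\Xi_t(K_t,A_t)$, so that \eqref{R1} holds.

To compute limits of expectations we may use a Skorokhod representation, in which $(B,\alpha^n)$ converges almost surely. Then $A^n\to A$ and $\log\xi^n\to\log\xi$ uniformly in time. For each type with $\eta>0$ we have $\hC^n\to\hC$ and $F^n\to F$. By \eqref{eq:weights}, along almost every path these quantities are bounded uniformly in $n$, time and type.

Fix a type with $\eta>0$, and choose $q>1$ with $q(1-\eta)<1$. For large $n$, the $q$th moment of $\int\xi^n\hC^nd\tau$ is at most a constant times $I_n(1-q(1-\eta))$, which is bounded in $n$. Thus these integrals converge in $L^1$, as does $F^n_0$, and \eqref{R2} follows. Their means are at most $L$ for all types. Averaging over types and using \eqref{R1}, we get $\E\Gamma^n\to\E\int\xi K\,d\tau$. Since $\Gamma^n\ge0$ converges almost surely to $\int\xi K\,d\tau$, the sequence $(\Gamma^n)$ is uniformly integrable.

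Finally, let $s<t$, and let $\phi$ be a bounded uniformly continuous function of the values of a pair of paths at finitely many times in $[0,s]$. By \eqref{R3} for the approximations,
\[
\E\Big[\phi(B^n,A^n)\int_s^t\big(\av{F^n_u}-\alpha^n_u\av{hF^n_u}\big)du\Big]=0 .
\]
The integral is bounded by $L\Gamma^n$. By uniform integrability, we may replace $B^n$ by $B$ and pass to the limit. A monotone class argument shows that $\av{F}-\alpha\av{hF}$ integrates to zero against every bounded $\GG$-predictable process, with respect to $dt\otimes\PP$. Every progressive process agrees $dt\otimes\PP$-a.e.\ with a predictable one, so \eqref{R3} holds. Thus $(\Lambda,\xi,\alpha)$ is a solution, and a price equilibrium exists.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:two}]
If $\delta\le2$, then $1-b\ge\min(\delta,1)\ge\delta/2$, and $1-b=\delta/2$ only when $(\delta,\theta)=(2,0)$. So either $\deff\equiv2$ or $\tcrit>1/2$. In the second case, $\deff\ge\delta$ where $\delta\le1$. Where $1\le\delta\le2$,
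\[
\deff\ge\delta-(\delta-1)/\tcrit\ge\min(1,2-1/\tcrit)>0 .
\]
Hence \eqref{eq:criterion} holds. In the population of the second assertion, the agents with $\theta=0$ have $\deff=\delta$, and the others have
\[
\deff=\delta\Big(1-\frac{\delta-1}{1+f(\delta-1)}\Big).
\]
This is nonpositive exactly when $f\le(\delta-2)/(\delta-1)$.
\end{proof}

\section{Sunspots and uniqueness}\label{se:strong}

The weak limit in the proof of Theorem \ref{th:main} may enlarge the public filtration. We now give two conditions under which no enlargement is needed. The first restricts the shape of the heterogeneity but involves no smallness.

\begin{theorem}\label{th:line}
Assume that $\min_\ZZ\deff>0$ and that the points $(\deff(z),\kappa(z))$, $z\in\ZZ$, lie on a line. Then there is a sunspot-free price equilibrium, in which $\alpha_t$ is a deterministic function of $(t,K_t,A_t)$.
\end{theorem}

The points lie on a line whenever $(\delta,\theta,\nu)$ takes at most two values. They also do if $(\delta,\theta)$ is constant, if $(\delta,\nu)$ is constant, or if $\theta\equiv1$. In each case the other parameters may have any distribution. The second condition allows all parameters to vary at once.

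\begin{theorem}\label{th:unique}
For each $R\ge1$ there is $\chi_R>0$ with the following property. Assume that $T$, $|g|$, $\sigma$, $1/h_-$ and $h_+/h_-$ are at most $R$, that $x$, $\delta$, $\epsilon$ and $\deff$ take values in $[1/R,R]$, and that
\[
\chi:=T(h_+-h_-)/h_-^2\le\chi_R .
\]
Then there is a sunspot-free price equilibrium. Moreover, $(\xi,P,\alpha)$ is the same functional of $B$ in all price equilibria, and $(\pi,C,X)$ is the same functional of $(z,B,W)$.
\end{theorem}

With $R$ fixed, this covers nearly constant $\delta/\nu^2$, short horizons, and small idiosyncratic volatilities. The last regime approaches the single stock case of \cite{LS}. Some condition is needed for uniqueness:

\begin{proposition}\label{pr:sunspot}
There is a population with two types and $\deff\equiv1$ that has both a sunspot-free price equilibrium and a price equilibrium in which $\alpha$ depends on a coin toss independent of $B$.
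\end{proposition}

In the proofs we again write $\eta=\deff$ and work with solutions of \eqref{R1}--\eqref{R3}.

\begin{proof}[Proof of Theorem \ref{th:line}]
Either $\eta$ is constant or $\kappa=\kappa_0+\kappa_1\eta$ for constants $\kappa_0,\kappa_1$.

\medskip
\noindent\textbf{The case of constant $\eta$.}
Run the fixed point argument of Section \ref{se:economy} with $n\ge1/\eta$ and with the trivial filtration in place of $\GG^n$. This gives \eqref{R1} and \eqref{R2} with the deterministic function $\alpha_t=\E\av{F_t}/\E\av{hF_t}$. By \eqref{R1}, $\xi_s\hC_s$ equals $K_s^{1-1/\eta}$ times a deterministic function of time and type. For the filtration $\GG$ of $B$, we therefore have
\[
\E[F_t\,|\,\G_t]=\frac{K_t^{1-1/\eta}}{\E K_t^{1-1/\eta}}\;\E F_t .
\]
The first factor does not depend on the type, so \eqref{R3} holds.

\medskip
\noindent\textbf{The case $\kappa=\kappa_0+\kappa_1\eta$.}
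Here the two state variables combine into the nondegenerate diffusion $Y=\log K-\kappa_0A$. Consider the pairs $(\Lambda,a)$ in which $\Lambda\in C(\ZZ)$ is nonnegative with $\av{\Lambda}=1$ and $a:[0,T]\times\R\to[1/h_+,1/h_-]$ is continuous. Give this convex set the topology of locally uniform convergence. For such a pair, let $\rho_t(y)$ be the root of $\av{\Lambda\omega_t\rho^{-\eta}}=e^y$. The function $\log\rho_t$ is Lipschitz with constant $1/\min_\ZZ\eta$, and $|\log\rho_t(0)|\le L$. The equation
\[
dY_s=\big(g-\sigma^2/2-\kappa_0a(s,Y_s)^2\big)ds+\sigma\,dB_s,\qquad Y_t=y,
\]
has a unique strong solution, because its drift is bounded and measurable and its volatility is a nonzero constant \cite{Zv}. For each type put
\[
u(t,y)=\E\int_t^T\omega_s\,\rho_s(Y_s)^{1-\eta}\exp\Big((\kappa_0+\kappa_1-h)\int_t^sa(r,Y_r)^2dr\Big)\tau(ds),
\]
and define
\[
\widetilde\Lambda=\frac{x/u(0,0)}{\av{x/u(0,0)}},\qquad \widetilde a=\frac{\av{\Lambda u}}{\av{h\Lambda u}} .
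\]
Uniformly in $(\Lambda,a)$, we have $|\log u(t,y)|\le L(1+|y|)$, and $u(0,0)$ is equicontinuous in the type. The Girsanov density that removes the drift of $Y$ on $[t,s]$ is within $L\sqrt{s-t}$ of $1$ in $L^2$. With the Markov property, this gives
\[
\big|u(t,y)-\E\,u(s,y+\sigma B_{s-t})\big|\le e^{L(1+|y|)}\sqrt{s-t},\qquad t\le s\le T .
\]
To compare $u$ at nearby points $(t,y)$ and $(t',y')$ of a compact set, fix a small $r>0$ and apply this estimate with $s=\min(T,\max(t,t')+r)$. If $s<T$, both Gaussian laws have variance at least $\sigma^2r$, so the two Gaussian averages are uniformly close when the points are close. If $s=T$, the same is true because $\log u(T,\cdot)$ is uniformly Lipschitz. Since $r$ is arbitrary, the functions $u$ are equicontinuous on compact sets.

It follows that $(\Lambda,a)\mapsto(\widetilde\Lambda,\widetilde a)$ has relatively compact range. The map is also continuous. Indeed, Girsanov's theorem expresses $u(t,y)$ as the mean of a Brownian functional which is bounded in $L^2$ and converges in probability when $(\Lambda,a)$ converges. The Schauder--Tychonoff theorem gives a fixed point.

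Start $Y$ from $Y_0=0$ and put $\alpha_t=a(t,Y_t)$, so that $Y=\log K-\kappa_0A$. With $\xi_t=\rho_t(Y_t)e^{\kappa_1A_t}$ we have $\hC_t=\Lambda\omega_t\rho_t(Y_t)^{-\eta}e^{\kappa_0A_t}$, which gives \eqref{R1}. For the filtration $\GG$ of $B$, the Markov property yields
\[
\E[F_t\,|\,\G_t]=\Lambda e^{(\kappa_0+\kappa_1)A_t}u(t,Y_t).
\]
Hence \eqref{R3} holds and $\E F_0=px$ for a constant $p$. Replacing $(\Lambda,\xi)$ by $(p^{-\eta}\Lambda,\xi/p)$ gives a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
In this proof $L$ depends only on $R$, and $\|\cdot\|$ is the essential supremum over all variables. The assumptions give $hA\le L$, $|\kappa|\le Lh_-$ and $|\log\omega|\le L$. Given a solution, choose $p>0$ with $\av{p^\eta\Lambda}=1$. As in \eqref{eq:crude}, $|\log(p\xi)|\le L(1+|\log K|)$. Then \eqref{eq:total} gives $|\log p|\le L$. Using also \eqref{R2}, we obtain
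\begin{equation}\label{eq:apriori}
|\log\xi|\le L(1+|\log K|),\qquad|\log\Lambda|\le L .
\end{equation}

\medskip
\noindent\textbf{Two solutions on the same filtration.}
Let $(\Lambda,\xi,\alpha)$ and $(\Lambda',\xi',\alpha')$ be solutions on $\GG$. Put $\rho=\xi e^{-h_-A}$, define $\rho'$ likewise, and set
\[
\ell=\log\frac{\rho}{\rho'},\quad v=\log\frac{\Lambda}{\Lambda'},\quad D=h_-\|A-A'\|,\quad N=\|v\|+D,\quad\Delta=D+\chi N .
\]
Then $N\le L$, and
\begin{equation}\label{eq:ratio}
\big|\log(\hC/\hC')-v+\eta\ell\big|\le LD .
\end{equation}
Since $\av{\hC}=\av{\hC'}$ and $\eta\ge1/R$, this implies $\|\ell\|\le LN$. We will show that $N\le L\chi N$.

For each type let $w=\E\int\rho\hC\,d\tau$, and define $w'$ likewise. Both lie in $[1/L,L]$. By \eqref{R2},
\[
w-x=\E\int\rho\hC\big(1-e^{-(h-h_-)A}\big)d\tau .
\]
As $0\le(h-h_-)A\le\chi$, subtracting the same identity for $w'$ gives $|w-w'|\le L\Delta$. Let $Q$ denote integration against the probability measure $\rho'\hC'\,d\tau\,d\PP/w'$, which depends on the type, and let $\Phi(u)=\log Q[e^{u\ell}]$. By \eqref{eq:ratio}, $\log(w/w')$ is within $LD$ of $v+\Phi(1-\eta)$. Hence
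\begin{equation}\label{eq:v}
|v+\Phi(1-\eta)|\le L\Delta .
\end{equation}
Consequently $\widetilde C:=\hC'e^{-\eta\ell-\Phi(1-\eta)}$ satisfies $|\hC-\widetilde C|\le L\Delta\,\hC'$.

We now quantify the monotonicity of homothetic demand at fixed income, the property behind Eisenberg's aggregation theorem \cite{Eis}. Direct computation gives
\begin{equation}\label{eq:mono}
\E\int(\rho-\rho')(\hC'-\widetilde C)\,d\tau=w'\big(e^{\Phi(1)}+e^{\Phi(-\eta)-\Phi(1-\eta)}-2\big).
\end{equation}
The number $\Phi''(u)$ is the variance of $\ell$ under an exponential tilt of $Q$. Since $\|\ell\|\le L$, for $u\in[-R,1]$ it lies between $\mathrm{Var}_Q(\ell)/L$ and $L\,\mathrm{Var}_Q(\ell)$. Therefore
\[
\Phi(1)+\Phi(-\eta)-\Phi(1-\eta)=\int_0^1\!\!\int_{-\eta}^0\Phi''(u+u')\,du'\,du\ge\mathrm{Var}_Q(\ell)/L,
\]
and $Q[\ell]^2\le2\Phi(1)^2+L\,\mathrm{Var}_Q(\ell)$. Using $e^u\ge1+u+u^2/L$ on bounded sets, we conclude that \eqref{eq:mono} is at least $Q[\ell^2]/L$. Average over types and use $\av{\hC'}=\av{\hC}$ to get
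\[
\av{Q[\ell^2]}\le L\,\Big\langle\E\int(\rho-\rho')(\hC-\widetilde C)\,d\tau\Big\rangle\le L\Delta\,\av{Q[|\ell|]} .
\]
Thus $\av{Q[\ell^2]}\le L\Delta^2$, or equivalently $\E\int\rho'K\ell^2d\tau\le L\Delta^2$. For each type, the Cauchy--Schwarz inequality and \eqref{eq:apriori} now give
\[
Q[|\ell|]\le L\Big(\E\int\rho'K\ell^2d\tau\Big)^{1/2}\Big(\E\int\frac{\rho'(\hC')^2}{K}\,d\tau\Big)^{1/2}\le L\Delta .
\]
So $|\Phi(1-\eta)|\le L\Delta$, and \eqref{eq:v} yields $\|v\|\le L\Delta$.

By \eqref{R3},
\[
\frac1{\alpha_t}-h_-=\frac{\E[\av{(h-h_-)F_t}|\G_t]}{\E[\av{F_t}|\G_t]}\in[0,h_+-h_-].
\]
Since $|\log(F/F')|\le LN$, we get $|1/\alpha-1/\alpha'|\le L(h_+-h_-)N$. As $|\alpha^2-\alpha'^2|\le2h_-^{-3}|1/\alpha-1/\alpha'|$, it follows that $D\le L\chi N$. Together with $\|v\|\le L\Delta$, this gives $N\le L\chi N$. For $\chi_R$ small enough, $N=0$ and the two solutions coincide.

\medskip
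\noindent\textbf{Completing the proof.}
We use the Yamada--Watanabe argument, as in \cite{CDL}. In a solution, $\xi$ is a function of $(t,K,A)$. A solution therefore remains one on the augmented filtration generated by $(B,A)$. Take two solutions, possibly on different spaces, and realize $A$ and $A'$ as conditionally independent given $B$. Since $B$ is a Brownian motion for each original filtration, the conditional law of $(A'_s)_{s\le t}$ given $(B,A)$ depends only on $(B_s)_{s\le t}$. Hence adding $(A'_s)_{s\le t}$ to $(B_s,A_s)_{s\le t}$ does not change conditional expectations of functionals of $(B,A)$. The same holds with $A$ and $A'$ exchanged.

Both triples are thus solutions on the joint filtration, so $\Lambda=\Lambda'$ and $A=A'$. Applied to two copies of one solution, this shows that $A$ is adapted to the filtration of $B$. A solution exists by Theorem \ref{th:main}. The remaining assertions follow from \eqref{eq:form}, \eqref{eq:X} and \eqref{eq:P}.
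\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sunspot}]
Let $T=1$ and $\theta\equiv\epsilon\equiv1$. Then $\eta\equiv\omega\equiv1$ and
\[
\kappa-h=\tfrac12(\delta-1)\big(h-\av{h}/\av{\delta}\big).
\]
Take two types of equal mass, with $(\delta,h)=(\delta_1,1)$ and $(\delta,h)=(1,2)$. Their initial capitals will be chosen last. For the second type $\kappa-h=0$. For the first, $k:=\kappa-h$ tends to infinity with $\delta_1$. Give the types the weights $\Lambda=e^{-k/2}$ and $\Lambda=1$, respectively.

For a deterministic $\alpha\in[1/2,1]$, define $\xi$ by \eqref{R1}. Then $\xi\hC=\Lambda e^{\kappa A}$, so the values $F^1,F^2$ of $F$ for the two types are deterministic, and
\[
\frac{1}{2e}\,e^{k(A_1-1/2)}\le\frac{F^1_t}{F^2_t}\le e^{k(A_1-1/2)} .
\]
Equation \eqref{R3} says that $A$ is a fixed point of the continuous map
\[
A\mapsto\int_0^\cdot\Big(\frac{F^1_t+F^2_t}{F^1_t+2F^2_t}\Big)^2dt .
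\]
For large $k$, this map preserves the set of paths from zero with slopes in $[3/4,1]$, and also the set with slopes in $[1/4,1/3]$. Both sets are compact and convex, so each contains a fixed point. Let a fair coin, independent of $B$ and revealed at time $0$, choose between them. Multiply $\Lambda$ and $\xi$ by a constant so that $\av{\E F_0}=1$, and define $x=\E F_0$. Then \eqref{R1}--\eqref{R3} hold. The same population has a sunspot-free equilibrium by Theorem \ref{th:line}.
\end{proof}

\section{Discussion of the equilibrium prices}\label{se:discussion}

Consider first why markets can fail to clear. By \eqref{eq:form}, an agent with $\deff<0$ consumes more in states where consumption is expensive. The other agents are poor in those states, and for $\delta>1$ a low benchmark raises her marginal utility. Aggregate demand is then bounded below, and no price can reduce it to the level of output in a deep enough recession. This happens when $\delta>1$ and $\theta\ge\tcrit\,\delta/(\delta-1)$. For the value $\tcrit=0.52$ used in \cite[Figure 3]{LS}, any positive mass of agents with $\delta=3$ and $\theta=0.8$ rules out a price equilibrium. Corollary \ref{co:two} shows that the effect is not monotone in the amount of competition. A small competitive minority can prevent clearing when a large competitive majority would not.

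The integrability condition in \eqref{eq:criterion} has a different source. An agent with small positive $\deff$ demands almost complete insurance against aggregate risk, and she pays for it with a low level of consumption. The proof shows that $-\log\Lambda$ is at most of order $1/\deff$, and that $\log\Lambda$ is integrable only if $1/\deff$ is. When $\av{1/\deff}=\infty$, the geometric average of consumption would vanish.

Next consider the prices themselves. In a sunspot-free equilibrium, It\^o's formula applied to \eqref{R1}, together with \eqref{eq:P}, gives
\[
\mu_t-r_t=\sigma^S_t\lambda_t+\alpha_t,\qquad
\lambda_t=\frac{\sigma K_t}{\av{\deff\,\E^WC_t}},\qquad
\alpha_t=\frac{P_t}{\av{(\delta/\nu^2)\,\E^WX_t}} .
\]
Common risk is priced by the consumption-weighted mean of the effective risk tolerances. Idiosyncratic risk is priced by a wealth-weighted mean involving the true ones. Likewise, the volatility of an agent's log consumption is $\deff\lambda_t$ with respect to $B$ and $\delta\alpha_t/\nu$ with respect to $W$. An investor without relative concerns would apply one risk tolerance to both Sharpe ratios. The resemblance to a Merton investor found in the single stock case of \cite{LS} therefore holds for common risk only.

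Finally, given the type and public information, $\log C_t$ is normal with variance $\delta^2A_t/\nu^2$ and with a mean determined by $(t,K_t,A_t)$. The single process $A$ thus measures inequality within each type and also drives the redistribution of consumption between types. Expectations about its future path affect how wealth is distributed today, and that distribution sets its current slope. Proposition \ref{pr:sunspot} shows that this feedback can be self-fulfilling. It remains open whether some population satisfying \eqref{eq:criterion} has only equilibria with sunspots, and whether a comparable criterion holds when the common risk cannot be traded separately.

\end{document}
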